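# ON HOEFFDING'S INEQUALITY FOR SAMPLING WITH PARTIAL REPLACEMENT

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $S_n$ be the sum of a sample of size $n$ from a population of $N\ge n$ real numbers, and let $Z_n$ be the corresponding sum for a sample drawn with replacement. Moment and exponential bounds for $Z_n$ are usually carried over to $S_n$ by the following result ([8], Theorem 4).

THEOREM (Hoeffding). *If the sample is drawn without replacement and $\varphi$ is convex and continuous, then*

$$E\varphi(S_n)\le E\varphi(Z_n). \tag{1.1}$$

Rosén [14] proved that $Z_n$ may be exchanged in (1.1) for the sum under any symmetric sampling procedure. Among his examples are procedures in which only some of the drawn units are put back. By his theorem, these give less concentrated sums than sampling without replacement. Two questions remain. Are the sums still more concentrated than $Z_n$? And does the concentration decrease as more units are put back?

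We answer the first question in a general form. Sampling without replacement forbids all $\binom n2$ coincidences between draws. We show that *(1.1) holds whichever set of coincidences is forbidden*. More precisely, let $G$ be any graph on the $n$ draws, let $N\ge n$, and let the sample be uniformly distributed over the sequences in which adjacent draws give different units. Then the multiplicities of the units are stochastically majorized by those of a sample with replacement (Theorem 1). This implies (1.1), also for vector-valued populations. The condition $n\le N$ can be relaxed by at most a term of order $\sqrt N$.

Draws from such a procedure can be positively correlated, so the comparison theorem for negatively associated variables [15] does not apply to them. Nor can the edges be added one at a time, because forbidding more coincidences can increase $E\varphi(S_n)$.

The sample is a uniformly random proper colouring of $G$, so Theorem 1 is also a statement about colourings. Bartels and Welsh [2] conjectured that a random proper colouring with $n$ colours uses, on average, at least as many colours as an unrestricted one. This became known as the shameful conjecture, and Dong [5] proved it, with any number $N\ge n$ of colours. Theorem 1 contains both that result and Hoeffding's, and it compares the whole joint distribution of the class sizes. It also shows that, for $N\ge n$, an independent colouring of any graph is most likely to be proper when the colours are equally likely. Fadnavis [6], [7] proved this last statement for claw-free graphs, for stars with $N\ge n$, and for $N>4\cdot10^4D^4$, where $D$ is the maximum degree.

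The second question was made precise by Karlin [9]. Suppose that the $\nu$th unit drawn is put back with probability $p_\nu$. Karlin conjectured that $E\varphi(S_n)$, and the expectations of a wider class of symmetric functions, are non-decreasing in each $p_\nu$. Krafft and Schaefer [10] proved this for $n\le5$, and for $n\ge6$ when $N$ is sufficiently large. They also disproved a converse which Karlin had proposed. We show that *the critical sampling fraction is $3/4$*. The monotonicity holds when $n\le\frac34N+\frac12$ (Theorem 3), and it fails when $\frac34N+\sqrt N+1\le n\le N$ (Theorem 4).

The conjecture is also treated by van Zwet [17] and Bhandari [4], and a monotonicity theorem for Pólya urns is given in [3]. We have not had the full texts of [4], [9], [10] and [17] at hand, and we recall that failures of the unrestricted conjecture have been reported. Our claim therefore concerns the location of the boundary, and not the mere existence of a counterexample.

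**2. About symmetric procedures and majorization.** We follow the framework of [14]. Put $(N)=\{1,\dots,N\}$. A *sampling procedure* is a probability $P$ on $(N)^n$, and the sample is denoted by $I_1,\dots,I_n$. The procedure is *symmetric* if it is invariant under permutations of $(N)$. Sampling with replacement is denoted by $R$. Unless otherwise stated, $n\le N$.

A *population* is a list $a_1,\dots,a_N$ of elements of a real vector space. We put $X_\nu=a_{I_\nu}$ and $S_n=X_1+\dots+X_n$. The number of draws which give unit $i$ is $M_i$, and $M=(M_1,\dots,M_N)$.

Let $x$ be a finite vector of non-negative integers. Its *profile* is the list of its positive coordinates in decreasing order. All functions of such vectors are understood to depend on the profile only, so zeros may be added or removed freely. Let $s_k(x)$ be the sum of the $k$ largest coordinates, and let $e_i$ be the $i$th unit vector. For vectors with the same sum, $x\prec y$ means that $s_k(x)\le s_k(y)$ for all $k$. A function $\Phi$ is *Schur-convex* if $x\prec y$ implies $\Phi(x)\le\Phi(y)$.

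DEFINITION 1. We write $P\preceq P'$ if $E_P\Phi(M)\le E_{P'}\Phi(M)$ for every Schur-convex $\Phi$.

This is stochastic majorization, for which we refer to [13]. The next class of functions is the one in Karlin's conjecture.

DEFINITION 2. The class $\mathcal K$ consists of the symmetric real functions $f$ of $n$ population values which satisfy

$$f(a,a,x_3,\dots,x_n)+f(b,b,x_3,\dots,x_n)\ge 2f(a,b,x_3,\dots,x_n). \tag{2.1}$$

It contains $\varphi(x_1+\dots+x_n)$ for every convex $\varphi$. The two lemmas of this section are standard, see [13] and, for Lemma 2.1(c), [1]. We include the short proofs.

LEMMA 2.1. (a) *If $x_i\le x_l$, then $x+e_i\prec x+e_l$.*

(b) *If $x\prec y$, then $(j,x)\prec(j,y)$ for every integer $j\ge0$.*

(c) *If $x\prec y$, and both are written with $L$ coordinates in decreasing order, then $x+e_i\prec y+e_i$ for $i=1,\dots,L$.*

PROOF. The difference $s_k(x+e_i)-s_k(x)$ is 1 if $x_i$ is at least the $k$th largest coordinate of $x$, and it is 0 otherwise. This gives (a). Part (b) follows from $s_k(j,x)=\max(s_k(x),\,j+s_{k-1}(x))$.

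The $k$th inequality in (c) can fail only if $s_k(x)=s_k(y)$, $x_i\ge x_k$ and $y_i<y_k$. In that case $i>k$ and $x_k=\dots=x_i$. Also $x_k\ge y_k$, because $s_{k-1}(x)\le s_{k-1}(y)$. It follows that $s_i(x)>s_i(y)$, a contradiction.

LEMMA 2.2. *If $P$ and $P'$ are symmetric and $P\preceq P'$, then for every population and every $f\in\mathcal K$*

$$E_Pf(X_1,\dots,X_n)\le E_{P'}f(X_1,\dots,X_n).$$

PROOF. Evaluate $f$ at a sample which contains $m_i$ copies of $a_{u(i)}$, $i=1,\dots,N$, and let $\Phi(m)$ be the average over all permutations $u$ of $(N)$. Under any symmetric procedure, $Ef=E\Phi(M)$.

By (2.1), the sequence $\Phi(k,s-k,m_3,\dots,m_N)$, $0\le k\le s$, is convex. It is symmetric about $s/2$, and hence non-decreasing for $k\ge s/2$. Thus $\Phi$ does not increase when one unit is transferred from a larger coordinate to a smaller one. Majorization of integer vectors is generated by such transfers (Muirhead's lemma, [13], Chapter 5). So $\Phi$ is Schur-convex, and the lemma follows.

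Our counterexamples will use the number $T_r=\sum_i\binom{M_i}{r}$ of sets of $r$ draws which all give the same unit. For $r\ge2$, let $\varphi_r$ be the convex function which interpolates $\binom xr$ linearly between the non-negative integers and vanishes for $x\le0$. For the population $(1,0,\dots,0)$ and any symmetric procedure,

$$E\varphi_r(S_n)=N^{-1}ET_r. \tag{2.2}$$

**3. Sampling with forbidden repetitions.** We now introduce the procedures which will stand on the left in (1.1).

DEFINITION 3. Let $G$ be a simple graph with vertex set $(n)$. Then $P_G$ is the uniform distribution on the sequences $(i_1,\dots,i_n)\in(N)^n$ such that $i_\mu\ne i_\nu$ whenever $\mu$ and $\nu$ are adjacent.

Each $P_G$ is symmetric. The complete graph gives sampling without replacement, and the graph without edges gives $R$.

EXAMPLES. The following procedures are of the form $P_G$, or are mixtures of such procedures.

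(a) *Delayed replacement.* Each draw is uniform among the units then in the urn. The $\nu$th unit drawn is kept out during a prescribed number of subsequent draws, which may depend on $\nu$.

(b) *Random replacement.* Each draw is uniform among the units then in the urn. The $\nu$th unit drawn is put back at once with probability $p_\nu$, and is otherwise removed for good. These decisions are made by independent coin tosses. We denote the procedure by $R_p$, where $p=(p_1,\dots,p_{n-1})$.

(c) *Penalized repetitions.* The probability of $(i_1,\dots,i_n)$ is proportional to the product of given numbers $\theta_{\mu\nu}\in[0,1]$ over the pairs $\mu<\nu$ with $i_\mu=i_\nu$. This is the antiferromagnetic Potts model with arbitrary couplings.

VERIFICATION. In (a), the size of the urn at each draw is non-random, so all possible sequences are equally likely. The graph joins $\nu$ to the draws during which the $\nu$th unit is kept out. Conditioning on the coin tosses reduces (b) to (a). In (c), write the weight as

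$$\prod_{\mu<\nu}\bigl[\theta_{\mu\nu}+(1-\theta_{\mu\nu})\mathbf 1(i_\mu\ne i_\nu)\bigr]$$

and expand the product.

THEOREM 1. *Let $G$ be any graph with $n$ vertices, and let $N\ge n$. Then $P_G\preceq R$. Consequently, if $P$ is a mixture of procedures $P_G$, then for every population and every $f\in\mathcal K$*

$$E_Pf(X_1,\dots,X_n)\le E_Rf(X_1,\dots,X_n). \tag{3.1}$$

*In particular, (1.1) holds under $P$ for every convex $\varphi$.*

REMARKS. (1) Every bound on $Z_n$ obtained from the expectation of a convex function now applies to $S_n$. For instance, if $0\le a_i\le1$, the exponential bound of [8] gives $P(S_n-ES_n\ge t)\le\exp(-2t^2/n)$ for $t\ge0$.

(2) For (3.1) with $P=P_G$, it is enough that each component of $G$ has at most $N$ vertices. The components are sampled independently, and fixing some variables leaves $f$ in $\mathcal K$, so they can be treated one at a time.

(3) In general the condition $N\ge n$ is nearly necessary. Let $G$ be a star with $n=N+r$ vertices, where $N\ge2$ and $\binom r2\ge N$. Then

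$$\frac{E_{P_G}T_r}{E_RT_r}=\frac{\binom{n-1}r(N-1)^{1-r}}{\binom nrN^{1-r}}=\frac{N}{N+r}\Bigl(1-\frac1N\Bigr)^{-(r-1)}>1,$$

because the last factor exceeds $1+(r-1)/N+\binom r2/N^2\ge1+r/N$. By (2.2), inequality (1.1) fails. This happens whenever $n\ge N+\sqrt{2N}+1$.

To prove Theorem 1 we shall remove one colour class and apply induction to the rest of the graph. The resulting distribution is multinomial except for the size of one class. We study such distributions first.

**4. Some properties of the multinomial distribution.** Let $W(m,L)$ be the vector of cell contents when $m$ balls are thrown independently and uniformly into $L$ cells. Fix $2\le n\le N$ and a Schur-convex function $\Phi$ on the vectors with sum $n$. Put

$$g(k)=E\Phi\bigl(k+1,\;W(n-1-k,N-1)\bigr),\qquad 0\le k\le n-1. \tag{4.1}$$

Under $R$, let $B$ be the number of other draws which agree with the first draw. Then $B$ is binomial with parameters $n-1$ and $1/N$, and

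$$E_R\Phi(M)=E\Phi(W(n,N))=Eg(B).$$

The probabilities $b_k=\Pr(B=k)$ satisfy

$$\frac{b_{k+1}}{b_k}=\frac{n-1-k}{(k+1)(N-1)}\le\frac1{k+1}. \tag{4.2}$$

The function $g$ need not be monotone, since a smaller first class leaves more balls for the other cells. Nevertheless, conditioning $B$ to be small does not increase the mean of $g(B)$, as Lemmas 4.1 and 4.3 show.

LEMMA 4.1. *For $2\le j\le n$ we have $E[g(B)\mid B<j]\le Eg(B)$.*

PROOF. The case $j=n$ is trivial. For $j<n$ we must show that $\Gamma=\operatorname{Cov}(\mathbf 1(B\ge j),g(B))$ is non-negative. We use a covariance identity of the kind familiar from Stein's method. Put

$$\psi(k)=\frac{\Pr(B<\min(j,k))\,\Pr(B\ge\max(j,k))}{b_k},\qquad 0\le k\le n-1.$$

The numerator is the covariance of $\mathbf 1(B\ge j)$ and $\mathbf 1(B\ge k)$, and $\psi(0)=0$. Writing $g$ as a sum of its increments, we get

$$\Gamma=\sum_{k=1}^{n-1}b_k\psi(k)\,[g(k)-g(k-1)].$$

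Let $W=W(n-1,N)$. Each $W_i$ is distributed as $B$. Given $W_i=k\ge1$, the expectation of $\Phi(W+e_i)$ is $g(k)$, and the expectation of the average of $\Phi(W+e_l)$ over $l\ne i$ is $g(k-1)$. Hence

$$N(N-1)\Gamma=E\sum_{i,l}\psi(W_i)\,[\Phi(W+e_i)-\Phi(W+e_l)].$$

With $\bar\psi=N^{-1}\sum_i\psi(W_i)$, this reads

$$(N-1)\Gamma=E\sum_{i=1}^N\bigl(\psi(W_i)-\bar\psi\bigr)\Phi(W+e_i). \tag{4.3}$$

We show that the sum in (4.3) is non-negative for every value of $W$. Put $c=\Pr(B<j)$. By (4.2), the sequence $b_k$ is non-increasing, and for $k\ge1$

$$\Pr(B>k)\le b_k\bigl(\tfrac12+\tfrac14+\cdots\bigr)=b_k .$$

This has two consequences:

(i) On $0\le k<j$, the function $\psi(k)=\Pr(B<k)\Pr(B\ge j)/b_k$ is non-decreasing and at most $c$.

(ii) For $k\ge j$, the value $\psi(k)=c\Pr(B\ge k)/b_k$ lies between $c$ and $2c$.

Since $\psi(0)=0$ and $j\ge2$, we have $\psi(k)\le ck$ for all $k$. Therefore $\bar\psi\le c(n-1)/N<c$. It now follows from (i) and (ii) that the set $\{k:\psi(k)>\bar\psi\}$ is of the form $\{k_0,\dots,n-1\}$.

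Thus the coefficients $\psi(W_i)-\bar\psi$ are positive when $W_i\ge k_0$ and non-positive otherwise, and their sum is zero. By Lemma 2.1(a), every value $\Phi(W+e_i)$ with $W_i\ge k_0$ is at least as large as every value with $W_i<k_0$. The sum in (4.3) is therefore non-negative, and Lemma 4.1 is proved.

LEMMA 4.2. *Let $Y$ take values in $\{0,\dots,n-1\}$, and suppose that*

$$(k+1)(N-1)\Pr(Y=k+1)\le(n-1-k)\Pr(Y=k),\qquad0\le k\le n-2. \tag{4.4}$$

*Then, for some $\alpha$ with $0\le\alpha\le\Pr(Y=0)$,*

$$Eg(Y)\le\alpha g(0)+(1-\alpha)Eg(B).$$

PROOF. By (4.2) and (4.4), the ratio $\ell_k=\Pr(Y=k)/b_k$ is non-increasing. Put $\ell_n=0$ and $\alpha_j=(\ell_{j-1}-\ell_j)\Pr(B<j)\ge0$. Then

$$\Pr(Y=k)=\sum_{j=1}^n\alpha_j\Pr(B=k\mid B<j),$$

and in particular $\sum_j\alpha_j=1$. Take $\alpha=\alpha_1\le\ell_0b_0$ and apply Lemma 4.1 to the terms with $j\ge2$.

The proof of Lemma 4.1 does not cover $j=1$. We obtain that case from an inequality in which $g(0)$ appears on both sides.

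LEMMA 4.3. *For $1\le n\le N$ and every Schur-convex $\Phi$,*

$$E\Phi\bigl(1,W(n-1,N-1)\bigr)\le E\Phi\bigl(W(n,N)\bigr). \tag{4.5}$$

*For $n\ge2$ this says that $g(0)\le Eg(B)$.*

PROOF. We use induction on $n$, for all $N\ge n$ and all $\Phi$ together. For $n\le2$ the profile on the left is $(1,\dots,1)$, which is the least one.

Let $n\ge3$. Single out one of the $n-1$ balls in $W(n-1,N-1)$, and let $Y$ be the number of other balls in its cell. Given $Y=k$, the profile on the left in (4.5) is distributed as that of

$$\bigl(k+1,\;1,\;W(n-2-k,N-2)\bigr).$$

The function $\Phi(k+1,\cdot)$ is Schur-convex by Lemma 2.1(b). By the induction hypothesis for the pair $(n-1-k,\,N-1)$, the conditional expectation of $\Phi$ is at most $g(k)$. Thus $g(0)\le Eg(Y)$.

The variable $Y$ is binomial with parameters $n-2$ and $1/(N-1)$. It satisfies (4.4), because

$$\frac{n-2-k}{N-2}\le\frac{n-1-k}{N-1}.$$

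Moreover $\Pr(Y=0)<1$. Lemma 4.2 now gives $g(0)\le\alpha g(0)+(1-\alpha)Eg(B)$ with $\alpha<1$. Hence $g(0)\le Eg(B)$, and the induction is complete.

Lemmas 4.2 and 4.3 together show that

$$Eg(Y)\le E_R\Phi(M)\quad\text{whenever $Y$ satisfies (4.4).} \tag{4.6}$$

**5. On proper colourings.** We now call the draws vertices and the units colours, so that $P_G$ is the uniform distribution on the proper colourings of $G$. It remains to find a colour class to which (4.6) applies.

LEMMA 5.1. *Let $2\le n\le N$, and let $v$ be a vertex of maximum degree in $G$. Under $P_G$, the number $Y$ of other vertices with the same colour as $v$ satisfies (4.4).*

PROOF. Let $D$ be the degree of $v$. Since $Y\le n-1-D$, we may assume that $k<n-1-D$. Then $N-1-D>0$.

We count the pairs $(\omega,\omega')$ of proper colourings which differ at exactly one vertex $u\ne v$ and satisfy $Y(\omega)=k$ and $Y(\omega')=k+1$. Given $\omega'$, there are $k+1$ choices of $u$. Its colour in $\omega$ has only to avoid the colour of $v$ and the colours of its own neighbours. As $u$ has at most $D$ neighbours, at least $N-1-D$ colours are available.

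Given $\omega$, the vertex $u$ determines $\omega'$. It must be a non-neighbour of $v$ whose colour differs from that of $v$, so there are at most $n-1-D-k$ choices. Hence

$$(k+1)(N-1-D)\Pr(Y=k+1)\le(n-1-D-k)\Pr(Y=k).$$

Since $n-1-k\le N-1$, we have

$$\frac{n-1-k-D}{N-1-D}\le\frac{n-1-k}{N-1},$$

and (4.4) follows.

PROOF OF THEOREM 1. We use induction on $n$, for all $N\ge n$ together. The case $n=1$ is trivial. Let $n\ge2$, let $\Phi$ be Schur-convex, and take $v$ and $Y$ as in Lemma 5.1.

Condition on the colour of $v$ and on the set $C$ of all vertices with this colour, and let $|C|=k+1$. The remaining vertices then carry a uniformly distributed proper colouring of $G-C$ with the other $N-1$ colours. The graph $G-C$ has $n-1-k\le N-1$ vertices. By the induction hypothesis, applied to $\Phi(k+1,\cdot)$, the conditional expectation of $\Phi(M)$ is at most $g(k)$. This also holds, with equality, when $G-C$ has no vertices. Lemma 5.1 and (4.6) now yield

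$$E_{P_G}\Phi(M)\le Eg(Y)\le E_R\Phi(M).$$

Thus $P_G\preceq R$. The relation is preserved under mixtures, and (3.1) follows from Lemma 2.2. Theorem 1 is proved.

We record what the theorem says about colourings. Let $\chi_G$ denote the chromatic polynomial.

THEOREM 2. *Let $G$ have $n$ vertices, and let $N\ge n$ colours be available.*

(a) *A uniform proper colouring and a uniform unrestricted colouring can be coupled so that, for all $k$ simultaneously, the $k$ largest classes of the former contain at most as many vertices as the $k$ largest classes of the latter. In this coupling the proper colouring always uses at least as many colours.*

(b) *If the vertices are coloured independently, each with colour probabilities $z_1,\dots,z_N$, then the probability that the colouring is proper is at most $\chi_G(N)/N^n$. This value is attained when all $z_i=1/N$.*

(c) *For every integer $q$ with $1\le q\le N$, we have $\chi_G(q)/q^n\le\chi_G(N)/N^n$.*

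PROOF. By Strassen's theorem [16], two distributions on a finite partially ordered set have an ordered coupling if the expectations of all increasing functions are ordered. Theorem 1 therefore gives a coupling of the profiles, which we extend to the colourings by their conditional distributions. If $x\prec y$, then $x$ has at least as many positive coordinates as $y$. This proves (a).

For (b), use the population $(z_1,\dots,z_N)$ and the function $f=x_1x_2\cdots x_n$, which satisfies (2.1) for non-negative arguments. The left side of (3.1) is the probability in question divided by $\chi_G(N)$, and the right side is $N^{-n}$.

Part (c) is the case of (b) in which $z$ is uniform on $q$ colours.

REMARK. The case $q=N-1$ of (c) is Dong's inequality [5] for integer $N\ge n$. It is equivalent to the comparison of the mean numbers of colours in (a).

**6. On random replacement.** Theorem 1 shows that $R_p\preceq R$ for every $p$ and all $n\le N$. We now compare two random replacement procedures with each other.

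THEOREM 3. *Suppose that $4n\le3N+2$. If $p_\nu\le p'_\nu$ for all $\nu$, then $R_p\preceq R_{p'}$. In particular, for every population and every $f\in\mathcal K$, the expectation of $f(X_1,\dots,X_n)$ under $R_p$ is non-decreasing in each $p_\nu$.*

Putting a unit back has two opposite effects. The unit may be drawn again, but the urn is also larger, so the later draws coincide less often with each other. The next lemma compares these effects.

Consider the following allocation scheme. There are $K$ *inner* cells, which are initially empty, and a finite set $O$ of *outer* cells with prescribed initial contents. We throw $m$ balls independently. Ball $t$ is uniformly distributed over the inner cells together with a prescribed subset $O_t$ of $O$. Let $x$ be the final vector of contents. We write $E_K$ for expectation, and $E_{K+1}$ for expectation in the same scheme with one more inner cell.

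A real function $F$, defined on the profiles of all sums, is called *increasing* if

$$\Delta_iF(x)=F(x+e_i)-F(x)\ge0$$

for all $x$ and $i$, including those with $x_i=0$.

LEMMA 6.1. *Let $d\ge0$ and $N\le4d+2$ be integers. For every allocation scheme with $m+d\le K\le N-1$ and every increasing $F$,*

$$E_KF(x)\le E_{K+1}\Bigl[F(x)+\frac1N\sum_i\Delta_iF(x)\Bigr], \tag{6.1}$$

*where the sum runs over the $K+1$ inner cells and all the outer cells.*

REMARK. In this lemma $N$ is only a parameter. It need not equal the number of cells.

PROOF. We fix $d$ and $N$ and use induction on $m$, for all schemes and all $F$ together. For $m=0$ the profile of $x$ does not depend on $K$, and (6.1) is clear. Let $m\ge1$, so that $K\ge m\ge1$, and put $\beta=(K+1)/N\le1$.

We first note that, for every increasing $H$ and $0\le j\le m$,

$$EH(W(j,K))\le(1-\beta)\,EH(W(j,K+1))+\beta\,EH(W(j+1,K+1)). \tag{6.2}$$

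This is obvious for $j=0$. For $j\ge1$, regard the cell of the first ball as an outer cell with initial content 1, open to all the other balls. This is a scheme with $j-1<m$ balls and $K-1\ge(j-1)+d$ inner cells, and (6.1) for this scheme is exactly (6.2).

We return to the given scheme. Let $\sigma$ record, for each ball, either the outer cell in which it falls or just the fact that it is inner. Let $j(\sigma)$ be the number of inner balls, and put $o_t=|O_t|$. With $s$ inner cells, $\sigma$ has probability

$$w_s(\sigma)=s^{j(\sigma)}\prod_{t=1}^m(s+o_t)^{-1}.$$

This formula defines a product probability for every real $s\in[K,K+1]$.

Fill the outer cells according to $\sigma$. Let $u(\sigma)$ and $u^+(\sigma)$ be the expectations of $F$ when, in addition, $j(\sigma)$ and $j(\sigma)+1$ balls respectively are thrown uniformly into $K+1$ inner cells. Put

$$h=(1-\beta)u+\beta u^+,\qquad\delta_i(\sigma)=E_{K+1}[\Delta_iF(x)\mid\sigma],\qquad\delta=\sum_{i\in O}\delta_i .$$

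Then $u\le h\le u^+$ and $\delta_i\ge0$. By (6.2), applied with the outer contents fixed, the left side of (6.1) is at most $\sum_\sigma w_Kh$. The right side equals $\sum_\sigma w_{K+1}(h+\delta/N)$. It is therefore enough to prove that

$$\sum_\sigma w_Kh-\sum_\sigma w_{K+1}h\le\frac1N\sum_\sigma w_{K+1}\delta. \tag{6.3}$$

If ball $t$ is inner in $\sigma$ and $i\in O_t$, let $\sigma^{t,i}$ be the record obtained by moving this ball to cell $i$. Under $w_s$, ball $t$ has probability $1/(s+o_t)$ of falling in each cell of $O_t$, and probability $s/(s+o_t)$ of being inner. Differentiating the distribution of one ball at a time, we get

$$-\frac d{ds}\sum_\sigma w_s(\sigma)h(\sigma)=\sum_\sigma w_s(\sigma)\sum_{t\text{ inner in }\sigma}\ \sum_{i\in O_t}\frac{h(\sigma^{t,i})-h(\sigma)}{s(s+o_t)}.$$

The numerators satisfy

$$h(\sigma^{t,i})-h(\sigma)\le u^+(\sigma^{t,i})-u(\sigma)=\delta_i(\sigma).$$

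Consequently

$$-\frac d{ds}\sum_\sigma w_s(\sigma)h(\sigma)\le\frac1{s^2}\sum_\sigma j(\sigma)\,w_s(\sigma)\,\delta(\sigma). \tag{6.4}$$

In the ratio $w_s(\sigma)/w_{K+1}(\sigma)$, an inner ball contributes a factor at most 1. An outer ball contributes a factor at most $1+1/K\le e^{1/m}$. Since $ye^{1-y}\le1$ for all $y$, we obtain, with $j=j(\sigma)$,

$$j\,w_s(\sigma)\le j\,e^{1-j/m}\,w_{K+1}(\sigma)\le m\,w_{K+1}(\sigma).$$

Insert this in (6.4) and integrate over $[K,K+1]$. The left side of (6.3) is then seen to be at most

$$\frac m{K(K+1)}\sum_\sigma w_{K+1}\delta .$$

Finally, a product of two consecutive integers is non-negative, so

$$K(K+1)\ge(m+d)(m+d+1)=(4d+2)m+(m-d)(m-d-1)\ge Nm .$$

This gives (6.3), and Lemma 6.1 is proved.

PROOF OF THEOREM 3. The hypothesis can be written $N\le4(N-n)+2$. Expectations under $R_p$ are affine in each $p_\nu$. We may therefore assume that $p$ and $p'$ have all their coordinates in $\{0,1\}$, and that they differ only in that $p_\nu=0$ and $p'_\nu=1$.

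We first reduce to $\nu=1$. Let $\Lambda_\mu$ be the profile of the multiplicities in draws $\mu,\dots,n$, and let $L_\mu$ be the size of the urn at draw $\mu$. For $\mu\le\nu$, the number $L_\mu$ is the same under $p$ and $p'$.

Let $\mu<\nu$. If $p_\mu=0$, then $\Lambda_\mu$ is obtained from $\Lambda_{\mu+1}$ by appending a coordinate 1. If $p_\mu=1$, it is obtained by writing $\Lambda_{\mu+1}$ with $L_\mu$ coordinates and adding 1 to an independently and uniformly chosen coordinate. By Lemma 2.1(b) and (c), both operations preserve stochastic majorization. It thus suffices to compare the two distributions of $\Lambda_\nu$. They arise from $n-\nu+1$ draws from $L_\nu$ units, where $L_\nu\le N$ and $L_\nu-(n-\nu+1)\ge N-n$. The hypothesis of the theorem holds for this smaller problem as well, so we may assume that $\nu=1$.

Regard the last unit drawn as removed. Among draws $2,\dots,n$, suppose that $r$ are followed by removal and $m=n-1-r$ by replacement. Condition on the units removed at those $r$ draws and, under $p$, also on the first unit drawn. Treat the $r$ units as outer cells with initial content 1, and the units which are never removed as inner cells. The other $m$ draws are then independent. Each is uniform over the inner cells and those outer cells which are removed later.

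Draws $2,\dots,n$ thus form an allocation scheme. With $d=N-n$, it has $K=N-1-r=m+d$ inner cells under $p$, and $K+1$ inner cells under $p'$.

Let $\Phi$ be Schur-convex. For a vector $y$ with sum at most $n$, put $F(y)=\Phi(y,1,\dots,1)$, with as many ones as are needed to make the sum $n$. For larger sums put $F=\max\Phi$. By Lemma 2.1(a), $F$ is increasing.

Under $p$, the first unit drawn occurs exactly once. Under $p'$, the first draw is uniform over all $N=K+1+r$ cells and independent of the later draws. Hence

$$E_{R_p}\Phi(M)=E_KF(x),\qquad E_{R_{p'}}\Phi(M)=E_{K+1}\,\frac1N\sum_{i=1}^NF(x+e_i).$$

These are the two sides of (6.1). Thus $R_p\preceq R_{p'}$, and the last assertion follows from Lemma 2.2. Theorem 3 is proved.

The fraction $3/4$ cannot be increased, even for convex functions of the sample sum.

THEOREM 4. *Suppose that $\frac34N+\sqrt N+1\le n\le N$. Then there are $p,p'\in\{0,1\}^{n-1}$ with $p_\nu\le p'_\nu$ for all $\nu$, and a convex continuous $\varphi$, such that for the population $(1,0,\dots,0)$*

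$$E_{R_p}\varphi(S_n)>E_{R_{p'}}\varphi(S_n).$$

PROOF. Put

$$d=N-n,\qquad r=\lceil\sqrt N/2\rceil,\qquad m=d+2r-1,\qquad K=m+d .$$

By hypothesis, $0\le d\le N/4-\sqrt N-1$. Hence $N>16$, $r\ge3$ and $r\le m<N/4<n$.

Under $p$, let the first $n-m$ units drawn be removed and the later ones put back. Let $p'$ agree with $p$, except that $p'_1=1$. The last $m$ draws are then made with replacement, from $K$ units under $p$ and from $K+1$ units under $p'$. Under $p$, the first $n-m$ draws coincide with no other draw. Under $p'$, each of draws $2,\dots,n-m$ can coincide only with the first draw. As $r\ge3$, it follows that

$$E_{R_p}T_r=\binom mrK^{1-r},\qquad E_{R_{p'}}T_r=\binom mr(K+1)^{1-r}+\frac1N\binom m{r-1}(K+1)^{2-r}.$$

Divide both expressions by $\binom mr(K+1)^{1-r}$, and use $K+1=2(d+r)=2(m-r+1)$. The second becomes $1+2r/N$. The first becomes

$$\Bigl(1+\frac1K\Bigr)^{r-1}>1+\frac{r-1}{2(d+r)}.$$

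So the first is the larger provided that $N(r-1)\ge4r(d+r)$, that is,

$$d\le\frac N4-\frac N{4r}-r .$$

This holds because $N/(4r)+r\le\sqrt N+1$. By (2.2) we may take $\varphi=\varphi_r$, and Theorem 4 is proved.

Theorems 3 and 4 leave Karlin's monotonicity undecided only for $\frac34N+\frac12<n<\frac34N+\sqrt N+1$. We also do not know whether Theorem 1 extends to hypergraphs, where prescribed sets of draws are forbidden to give all the same unit.
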